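# Sharp Limits on Learning Synergy with Mixture Structure on Multi-Source Data

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to forecast from several data sources is to give each source its own prediction module and softmax logit, and then mix the predictions. We ask how much log-likelihood such a mixture can gain from synergy, that is, from information that the sources hold jointly but none holds alone. We identify the largest gain with a capacity of the weight module. For $S$ independent sources the sharp bound is $1-1/S$ nats, whereas logits that read all sources allow $\log S$. For dependent sources we find the best $S$-independent bound in terms of the total correlation $C$, and it grows like $\log C$. If the sources are independent and the target is independent of every $k$ of them, the largest gain is $\big((9-\sqrt{17})/8\big)^k$ up to a polynomial factor. The upper bounds allow arbitrary encoders and predictive distributions.

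## 1 Introduction

Data sources can be informative in combination even when each is useless alone. For instance, trading volume may respond to a mismatch between two exchanges. In the multi-source mixture of Guo [1], each source is encoded separately and produces a predictive density and a logit. Training first fits each source alone (the *impartial phase*) and then fits the whole mixture (the *collective phase*).

The sources in this model meet only in the softmax denominator. We study how much joint information can pass through it.

**Challenges.** The answer is not zero. A source that receives a large weight can infer that the other logits are small, and its prediction module can be specialized to that event. An upper bound must cover all such specializations, with unbounded logits and likelihood ratios. It must also cover soft weights, which can give a smaller loss than sampling one source.

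**Contributions.** The results are as follows.

(1) We characterize the largest gain from synergy by a capacity that depends only on the law of the sources. This also gives the largest possible benefit of the collective phase.

(2) We show that independent sources have capacity at most $1-1/S$ nats, and that this is sharp for every $S$.

(3) We find in closed form the largest capacity compatible with a given total correlation. The dependence needed to gain $h$ nats is exponential in $h$.

(4) We determine the exact exponential rate at which the gain decays with the order of the interaction. Normal prediction modules attain this rate.

## 2 Related work

**Mixture Models.** Mixtures of experts [2] whose gates read the whole input approximate broad classes of conditional densities [3]. Recent work studies their statistical risk [4] and treats the gate as a rate-limited channel [5]. Hahn [6] proved limitations of attention on parity, using boundedness assumptions in the soft case. For the source-wise structure of [1], we know of no earlier bound on the gain beyond the elementary $\log S$.

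**Synergy.** Partial information decomposition [7] measures the synergy present in a distribution. Multimodal learning has bounds on that quantity [8] and training objectives aimed at it [9]. The closest formulation to ours is that of Rassouli, Rosas and Gündüz [10], who maximize mutual information over variables independent of each source. We maximize the part of this information that the mixture can use, in the sense of [11].

**Limited Independence.** It is known that $k$-wise independence determines the probabilities of product events, and of being the minimum, up to an error $e^{-\Omega(k)}$ [12, 13]. See [14, 15] for lower bounds and extensions, and [16, 17] for the probability that all bits equal one. These results concern probabilities of events. Our exponent concerns log-likelihood, and it requires an error bound proportional to the size of the change in the forecast.

**Borrowed Tools.** We use the duality between logistic likelihood and maximum entropy [18], and the representation of softmax by a race [19]. Polynomials with adjacent pairs of integer zeros go back to Prékopa [20]. We place the zeros by constrained potential theory [21], using the Logan–Shepp and Vershik–Kerov profile [22]. The splitting in Lemma A.3 is of Johnson–Schechtman type [23].

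## 3 Problem and Model

### 3.1 Problem Statement

Fix a time step. Let $Y$ be the target and $X=(X_1,\dots,X_S)$ the look-back windows of $S\ge2$ sources. All spaces are standard Borel, logarithms are natural, and target densities refer to one fixed measure.

Let $p_s(y\mid x_s)$ be the true conditional density of $Y$ given $X_s$. It is the population solution of the impartial phase with unrestricted modules. The **gain** of a forecast $q$ is
$$
\Delta(q)=\mathbb E\log\frac{q(Y\mid X)}{\max_s p_s(Y\mid X_s)} .
$$

Call the target **$k$-hidden** if it is independent of every group of at most $k$ sources. For a 1-hidden target, each $p_s$ equals the marginal density $p_Y$. Then $\Delta(q)$ is the reduction in negative log-likelihood relative to the unconditional forecast, and all of it comes from synergy.

The sources have **private noise** if $X_s=(V_s,U_s)$, where the $U_s$ are independent, uniform on $[0,1]$, and independent of $(V_1,\dots,V_S)$. We use this condition only to show that bounds are sharp.

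### 3.2 Model Structure

A **mixture** is a forecast of the form
$$
q(y\mid x)=\sum_{s=1}^S w_s(x)\,q_s(y\mid x_s),\qquad 
w_s(x)=\frac{a_s(x_s)}{\sum_j a_j(x_j)},\qquad a_s=e^{f_s}. \tag{1}
$$
The *prediction modules* $q_s$ are arbitrary conditional densities. The *weight module* $w$ has arbitrary measurable real logits $f_s$. This includes the model of [1] with any source-wise encoders.

The ratios $r_s=q_s(Y\mid X_s)/p_s(Y\mid X_s)$ satisfy
$$
\mathbb E[r_s\mid X_s]\le1,\qquad \Delta(q)\le\mathbb E\log R,\qquad R=\sum_s w_sr_s. \tag{2}
$$
Since $\mathbb ER\le S$, the gain is well defined and at most $\log S$. It is at most zero if the weights are constant, or if every $q_s$ equals $p_s$. A positive gain therefore needs both adaptive weights and retrained prediction modules.

## 4 Synergy Capacity and Phased Learning

Proofs are given in the appendices.

### 4.1 Capacity of the Weight Module

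Let $\bar w_s=\mathbb E[w_s\mid X_s]$ be the weight that source $s$ expects from its own data. In auction theory this is the reduced form of an allocation [24]. With $\eta(x)=-x\log x$, define
$$
\kappa(w)=\sum_s\mathbb E\Big[w_s\log\frac{w_s}{\bar w_s}\Big]=\sum_s\mathbb E[\eta(\bar w_s)-\eta(w_s)],\qquad K(X)=\sup_w\kappa(w), \tag{3}
$$
where $w$ ranges over the weight modules in (1).

**Theorem 4.1.** *For every joint law and every mixture,*
$$
\Delta(q)\le K(X)\qquad\text{and}\qquad\Delta(q)\le K\big(f_1(X_1),\dots,f_S(X_S)\big).
$$
*If the sources have private noise, the supremum of $\Delta(q)$ over 1-hidden targets and mixtures equals $K(X)$.*

Thus the usable synergy is measured by how much the weights surprise the sources that receive them.

Let $q^{\rm imp}=\frac1S\sum_sp_s$ be the equally weighted mixture after the impartial phase.

**Corollary 4.2.** *Every mixture satisfies $\mathbb E\log(q/q^{\rm imp})\le\log S+K(X)$. If the sources have private noise, this is the supremum over targets and mixtures.*

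### 4.2 Independent and Dependent Sources

**Theorem 4.3.** *If the sources are independent, then $K(X)\le1-1/S$. Equality holds if they have private noise.*

No number of independent sources yields a full nat. To measure the dependence needed for more, we use the total correlation
$$
\mathrm{TC}(X)=\mathrm{KL}\big(P_X\,\|\,P_{X_1}\otimes\dots\otimes P_{X_S}\big).
$$
Let $\operatorname{Ein}(\beta)=\int_0^\beta(1-e^{-x})\,dx/x$. Define $\Phi(0)=1$ and, for $\beta>0$,
$$
C_\beta=\beta-\operatorname{Ein}(\beta),\qquad 
\Phi(C_\beta)=\operatorname{Ein}(\beta)+\frac{1-e^{-\beta}}{\beta}. \tag{4}
$$
The map $\beta\mapsto C_\beta$ is an increasing bijection of $(0,\infty)$.

**Theorem 4.4.** *For every $C\ge0$,*
$$
\sup\{K(X):S\ge2,\ \mathrm{TC}(X)\le C\}=\Phi(C).
$$
*This is also the supremum of $\Delta(q)$ over such sources, targets and mixtures.*

Expanding (4) gives $\Phi(C)=1+\sqrt C+O(C)$ near zero. At infinity, $\Phi(C)=\log C+\gamma+o(1)$, where $\gamma$ is Euler's constant. The total correlation needed to gain $h$ nats is therefore $(1+o(1))e^{h-\gamma}$.

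By the second inequality of Theorem 4.1, these bounds on the gain also apply when only the $S$ scalar logits are independent, or have total correlation at most $C$.

### 4.3 Higher-Order Synergy

Let $\Delta_k^*$ be the supremum of $\Delta(q)$ over all $S$, independent sources, $k$-hidden targets and mixtures. The preceding results give $\Delta_1^*=1$.

**Theorem 4.5.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$,*
$$
c_1k^{-1}\rho^k\le\Delta_k^*\le c_2k^{22}\rho^k,\qquad \rho=\frac{9-\sqrt{17}}8=0.6096\ldots
$$
*The lower bound holds with binary sources, a standard normal target and normal prediction modules.*

In the lower bound, each source reports a rare alarm, and $t$ alarms are expected in total. The mixture changes its forecast only if no alarm occurs, which has probability about $e^{-t}$. A $k$-hidden target can have a bias of size $J_{k+1}(2t)$ on this event, where $J$ is the Bessel function. Maximizing $e^{-t}J_{k+1}(2t)^2$ produces $\rho^k$. The upper bound shows that no other mixture improves this rate.

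## 5 Examples

**Two sources.** Let $X_1,X_2$ be independent and uniform on $[0,1)$, and let $Y=X_1+X_2\bmod1$. Take logits $cX_s$. Let module $s$ be uniform on the arc of length $X_s$ starting at $X_s$. As $c\to\infty$, the gain tends to $-\mathbb E\log\max(X_1,X_2)=1/2$. Theorems 4.1 and 4.3 show that this is optimal, although the sources determine $Y$.

**Comparison with joint logits.** Let the $X_s$ be independent and uniform modulo $S$, and let $Y$ be their sum modulo $S$. Suppose module $s$ always predicts $s$. Logits that read all sources can select the correct module, and their gain approaches $\log S$. The target is $(S-1)$-hidden, so every mixture (1) gains at most $c_2S^{22}\rho^{S-1}$.

**The cost of dependence.** The following values come from (4).

| $\beta$ | 0 | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Total correlation | 0 | 0.20 | 0.68 | 2.81 | 7.12 | 94.82 |
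| Largest gain | 1 | 1.43 | 1.75 | 2.39 | 2.98 | 5.19 |

## 6 Conclusion

A source-wise softmax mixture can use synergy, but independent sources give it less than one nat. Dependence raises this limit logarithmically. Higher-order interactions among independent sources lower it exponentially, with base $(9-\sqrt{17})/8$. These limits hold for every training method.

Our results concern population loss. The sharpness statements in Sections 4.1 and 4.2 use unrestricted prediction modules, so normal modules may have smaller constants. We have not determined the dependence curve for fixed $S$, or the polynomial factor in Theorem 4.5.

## Appendix A. Auxiliary Results

The notation $\lesssim$ hides an absolute constant.

### A.1 The Weight Module as a Race

Fix a weight module. Let $\mathcal E_1,\dots,\mathcal E_S$ be independent standard exponentials, independent of $X$. Put
$$
\Lambda_s(u)=-\log\mathbb Ee^{-ua_s(X_s)},\qquad\Lambda=\sum_s\Lambda_s.
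$$
The function $\Lambda$ is an increasing homeomorphism of $[0,\infty)$. Define
$$
T_s=\Lambda\big(\mathcal E_s/a_s(X_s)\big),\qquad\tau=\min_sT_s,\qquad Z=\arg\min_sT_s .
$$
Then $\mathbb P(Z=s\mid X)=w_s$, and $\mathbb P(T_s>t)=e^{-L_s(t)}$ with $L_s=\Lambda_s\circ\Lambda^{-1}$. The $L_s$ are increasing and sum to $t$. They are therefore Lipschitz, with derivatives $\lambda_s\ge0$ that sum to one. Let $\omega_s(t)=\mathbb P(Z=s\mid T_s=t)$.

**Lemma A.1.** *The variable $\tau$ has a density $\phi\le1$, and*
$$
\kappa(w)\le\sum_s\mathbb E\,\eta(\omega_s(T_s))\le\int_0^\infty\eta(\phi(t))\,dt .
$$

*Proof.* Let $\Omega_s=\mathbb P(Z=s\mid X_s,\mathcal E_s)$. Since $\mathcal E_s$ is independent of $X$, we have $\mathbb E[\Omega_s\mid X]=\bar w_s$. Apply Jensen's inequality, conditionally on $X$, to the jointly convex function $x\log(x/y)$. This gives
$$
\mathbb E[w_s\log(w_s/\bar w_s)]\le\mathbb E[-\mathbf 1_{Z=s}\log\Omega_s]=\mathbb E\,\eta(\Omega_s)\le\mathbb E\,\eta(\omega_s(T_s)).
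$$
The last step uses concavity of $\eta$ and $\mathbb E[\Omega_s\mid T_s]=\omega_s(T_s)$.

Put $\tilde\omega_s=\omega_se^{-L_s}\le\omega_s$. Then $\phi=\sum_s\lambda_s\tilde\omega_s\le1$, and
$$
\sum_s\mathbb E\,\eta(\omega_s(T_s))=-\int\sum_s\lambda_s\tilde\omega_s\log\omega_s\le\int\sum_s\lambda_s\eta(\tilde\omega_s)\le\int\eta(\phi).\qquad\square
$$

### A.2 A Polynomial Estimate

Let $\alpha=\operatorname{arsinh}(1/4)$. Then $e^{-2\alpha}=\rho$ and $\alpha<1/4$. For an even integer $m\ge2$, put
$$
\epsilon(t)=m^{10}e^{-\alpha m+t/2}.
$$

**Lemma A.2.** *For $0<t\le m/2$, there is a polynomial $\psi$ of degree $m$, nonnegative on the integers, such that $\psi(0)=1$ and*
$$
\sum_{n\ge1}n\,\psi(n)\frac{t^n}{n!}\lesssim\epsilon(t).
$$

*Proof.* **Choice of zeros.** Let $V=m+2t\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$. Put $F(x)=\int_0^x\mathbb P(V>v)\,dv$. This function is 1-Lipschitz, equals $x$ on $[0,m-2t]$, and has $F(2m)=m$.

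For $1\le i\le m/2$, let $x_i$ solve $F(x_i)=2i-2$, and put $n_i=\lfloor x_i\rfloor+1$. Define
$$
\psi(x)=\prod_{i=1}^{m/2}\Big(1-\frac x{n_i}\Big)\Big(1-\frac x{n_i+1}\Big).
$$
Each pair of factors is nonnegative on the integers. Every integer in $[1,m-2t]$ is a zero.

Let $M(x)$ count the zeros in $[0,x]$. The $i$th pair lies in $(x_i,x_i+2]$, and $F(x)\ge2i$ implies $x\ge x_i+2$. Hence $|M-F|\le2$, and $M-F$ vanishes at $0$ and $2m$.

**Comparison with a potential.** Let $U(n)=\int\log|n-x|\,dF(x)$. For an integer $n\ge0$, the function $\log^+|n-x|$ has variation at most $2\log(2m+1)$ on $[0,2m]$. By integration by parts, its integrals against $dM$ and $dF$ differ by at most $4\log(2m+1)$.

Replacing $\log^+$ by $\log$ changes the $dF$ integral by at most 2. It does not change the $dM$ integral if $\psi(n)\ne0$. Using these estimates at $n$ and at $0$ gives
$$
\psi(n)\lesssim m^8e^{U(n)-U(0)} .
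$$

**Evaluation.** With $\chi(x)=x\log|x|-x$, we have $U(n)=\chi(n)-\mathbb E\chi(n-V)$. Also $n!\ge e^{\chi(n)}$. Therefore
$$
\psi(n)\frac{t^n}{n!}\lesssim m^8\exp\Big(-\int_0^n\mathbb E\log\frac{|x-V|}{t}\,dx\Big).
$$
By Jensen's formula, the integrand is zero if $|x-m|\le2t$, and is $\operatorname{arcosh}(|x-m|/(2t))$ otherwise. Its integral over $[0,m-2t]$ equals
$$
\max_{b\ge0}\,(mb-2t\sinh b)\ge\alpha m-t/2 .
$$
The integrand exceeds 1 for $x\ge3m$. Since $\psi$ vanishes at the integers in $[1,m-2t]$, every $n\ge1$ satisfies
$$
\psi(n)t^n/n!\lesssim m^8e^{-\alpha m+t/2}e^{-(n-3m)_+}.
$$
Multiply by $n$ and sum. $\square$

### A.3 A Relative Error Bound

**Lemma A.3.** *Let $Q$ be a product law, and let $P$ agree with $Q$ on every group of at most $m+3$ coordinates. Let $B=\prod_sb_s(X_s)$, where $0<b_s<1$ and $\mathbb E_QB=e^{-t}$ with $t\le m/2$. If $H=\sum_sh_s(X_s)$ has bounded summands, then*
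$$
\big|\mathbb E_P[BH]-\mathbb E_Q[BH]\big|\lesssim\epsilon(t)\,\mathbb E_Q[B|H|].
$$

*Proof.* **Poisson counts.** Write $\mathbb Eb_s=e^{-t_s}$. Given $X$, draw independent variables $N_s$ as follows. With probability $b_s(X_s)$, set $N_s=0$. Otherwise draw $N_s$ from the Poisson$(t_s)$ law conditioned to be positive.

The pairs $(X_s,N_s)$ have the same $(m+3)$-wise marginals under $P$ and $Q$. Under $Q$, the sum $N=\sum_sN_s$ is Poisson$(t)$. Let $\mathbb E^0$ denote expectation under the product law $Q(\cdot\mid N=0)$. Then $\mathbb E_Q[B|H|]=e^{-t}\mathbb E^0|H|$.

**Splitting $H$.** Write $H=h_0+\sum_s\xi_s(X_s)$ with $\mathbb E^0\xi_s=0$. Put $\sigma=\mathbb E^0(\sum_s\xi_s^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality for independent centered variables states that $\sigma\lesssim\mathbb E^0|\sum_s\xi_s|$. Hence
$$
|h_0|+\sigma\lesssim\mathbb E^0|H|. \tag{5}
$$
Suppose $\sigma>0$. Use $(\sum_j\xi_j^2)^{1/2}\le|\xi_s|+(\sum_{j\ne s}\xi_j^2)^{1/2}$, and then Jensen's inequality conditionally on $\xi_s$. This gives
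$$
\sigma=\sum_s\mathbb E^0\frac{\xi_s^2}{(\sum_j\xi_j^2)^{1/2}}\ge\sum_s\mathbb E^0\frac{\xi_s^2}{|\xi_s|+\sigma}.
$$
Split $\xi_s$ into $\sigma\xi_s/(|\xi_s|+\sigma)$ and the remainder, and center both parts. We obtain $\xi_s=\xi_s'+\xi_s''$ with
$$
\mathbb E^0\xi_s'=0,\qquad\sum_s\mathbb E^0(\xi_s')^2\le\sigma^2,\qquad\sum_s\mathbb E^0|\xi_s''|\le2\sigma .
$$
If $\sigma=0$, take both parts to be zero.

**Moment comparison.** Let $I_s=\mathbf 1_{N_s=0}$, $\tilde H=h_0+\sum_sI_s\xi_s$ and $W=N\psi(N)\ge0$. The variable $\psi(N)\tilde H$ is a sum of functions of at most $m+1$ pairs, so its means under $P$ and $Q$ agree. Under either law, the event $N=0$ contributes $\mathbb E[BH]$ to this mean. Thus
$$
\big|\mathbb E_P[BH]-\mathbb E_Q[BH]\big|\le\mathbb E_P[W|\tilde H|]+\mathbb E_Q[W|\tilde H|]. \tag{6}
$$

Put $\delta=\mathbb E_QW$. Lemma A.2 gives $\delta\lesssim e^{-t}\epsilon(t)$. Under $Q$, given all the counts, the $X_s$ are independent, and those with $N_s=0$ have their $\mathbb E^0$ laws. Consequently,
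$$
\mathbb EW=\delta,\qquad\mathbb E\Big[W\sum_sI_s|\xi_s''|\Big]\le2\sigma\delta,\qquad\mathbb E\Big[W\Big(\sum_sI_s\xi_s'\Big)^2\Big]\le\sigma^2\delta
$$
under $Q$. Each expression is a sum of functions of at most $m+3$ pairs, so the same relations hold under $P$.

By Cauchy–Schwarz, each term on the right of (6) is at most $\delta(|h_0|+3\sigma)$. Now apply (5). $\square$

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

**Upper bound.** We prove $\mathbb E\log R\le K(X)$ for any nonnegative variables $r_s$ with $\mathbb E[r_s\mid X_s]\le1$. This hypothesis persists when $X_s$ is replaced by $f_s(X_s)$, so both inequalities then follow from (2).

We may assume $\mathbb E\log R>-\infty$. Put $\pi_s=w_sr_s/R$ and $\bar\pi_s=\mathbb E[\pi_s\mid X_s]$. For a 1-hidden target, the $\pi_s$ are the posterior weights of [1]. We have
$$
\log R=\sum_s\pi_s\log w_s+\sum_s\pi_s\log\frac{r_s}{\pi_s},\qquad 
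\pi_s\log\frac{r_s}{\pi_s}\le r_s\bar\pi_s-\pi_s-\pi_s\log\bar\pi_s ,
$$
where the inequality follows from $\log x\le x-1$.

Keep $\pi$ fixed. For source-wise logits $g$ with weights $w^g$, define $\ell(g)=\mathbb E\sum_s\pi_s\log w_s^g\le0$. Taking expectations above gives
$$
\mathbb E\log R\le\sup_g\ell(g)+\sum_s\mathbb E\,\eta(\bar\pi_s). \tag{7}
$$
In particular, the supremum is finite. Choose $g$ within $\varepsilon$ of it, and write $v=w^g$.

For a source-wise direction $h$, the function $c\mapsto\sum_s\pi_s\log w_s^{g+ch}$ has derivative $\sum_s(\pi_s-v_s)h_s$ at zero. Its second derivative is minus the variance of $h$ under the weights $w^{g+ch}$. We use two directions.

- For $h_s=\operatorname{sign}(\bar\pi_s-\bar v_s)$, the variance is at most 1.
- For $h=g$ and $c\ge0$, the variance is at most $\sum_sw_s^{(1+c)g}\log^2w_s^{(1+c)g}\le S$. The derivative at zero equals $\sum_s(\pi_s-v_s)\log v_s$, which is integrable.

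In either case, the expected derivative $d$ satisfies $cd-Sc^2/2\le\varepsilon$ for all $c\ge0$. Hence $d\le\sqrt{2S\varepsilon}$, which gives
$$
\sum_s\mathbb E|\bar\pi_s-\bar v_s|\le\sqrt{2S\varepsilon},\qquad 
\ell(g)\le-\sum_s\mathbb E\,\eta(v_s)+\sqrt{2S\varepsilon}.
$$
Insert these bounds into (7). Since $\eta$ is uniformly continuous on $[0,1]$, we obtain $\mathbb E\log R\le\kappa(v)+o(1)\le K(X)+o(1)$ as $\varepsilon\to0$.

**Sharpness.** Fix $w$, and append a fresh uniform variable $U_s'$ to each source. Up to null sets, two independent uniforms can be recoded bijectively as one. Under private noise, the enlarged sources are therefore a source-wise recoding of a vector with the law of $X$. It suffices to construct the example for them.

Draw an index $Z$ with probabilities $w(X)$. Draw $\xi_s$ uniformly from $[0,\bar w_s)$ if $Z=s$, and from $[\bar w_s,1)$ otherwise. Make these draws independently of $U'$. Given $X_s$, the variable $\xi_s$ is uniform on $[0,1)$. Set
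$$
Y=(Y_1,\dots,Y_S),\qquad Y_s=\xi_s+U_s'\bmod1 .
$$
Given $(X_s,U_s')$, the coordinate $Y_s$ is uniform. The variables $U_j'$ with $j\ne s$ make the other coordinates uniform and independent of $(X_s,U_s',Y_s)$. Thus $Y$ is uniform on $[0,1)^S$ and 1-hidden.

Take
$$
q_s(y\mid X_s,U_s')=\frac{\mathbf 1\{(y_s-U_s')\bmod1<\bar w_s\}}{\bar w_s}.
$$
The mixture density at $Y$ is $w_Z/\bar w_Z$, so $\Delta(q)=\kappa(w)$. The same recoding makes $Y$ scalar if desired. $\square$

### B.2 Proof of Corollary 4.2

The upper bound follows from $\max_sp_s\le Sq^{\rm imp}$.

For sharpness, fix $w$ and append to each source a fresh uniform symbol $W_s\in\{1,\dots,n\}$. As above, private noise absorbs these symbols. Draw $Z$ from $w(X)$, put $Y=(Z,W_Z)$, and let $q_s$ be the point mass at $(s,W_s)$.

At the realized target, $q=w_Z$, $p_Z=\bar w_Z$, and $p_s\le1/n$ for $s\ne Z$. Therefore
$$
\mathbb E\log\frac q{q^{\rm imp}}\ge\mathbb E\log\frac{Sw_Z}{\bar w_Z+S/n}\ \longrightarrow\ \log S+\kappa(w)
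$$
as $n\to\infty$, by monotone convergence. $\square$

### B.3 Proof of Theorem 4.3

Independence gives $\omega_s(t)=e^{-(t-L_s(t))}$. By Lemma A.1 and integration by parts,
$$
\kappa(w)\le\int_0^\infty e^{-t}\sum_s\lambda_s(t)\big(t-L_s(t)\big)\,dt=1-\frac12\int_0^\infty e^{-t}\sum_sL_s(t)^2\,dt.
$$
Since $\sum_sL_s(t)^2\ge t^2/S$, this is at most $1-1/S$.

Under private noise, take logits $cU_s$ and let $c\to\infty$. The weights tend to the indicator of the largest $U_s$, and $\bar w_s\to U_s^{S-1}$. Bounded convergence in (3) gives
$$
\kappa(w)\to S\int_0^1\eta(x^{S-1})\,dx=1-1/S.\qquad\square
$$

### B.4 Proof of Theorem 4.4

Theorems 4.1 and 4.3 settle $C=0$. Let $C=C_\beta$ with $\beta>0$. Write $d(x\|u)$ for the KL divergence between Bernoulli laws with means $x$ and $u$.

**Step 1: the dependence needed for a given race.** Fix $w$, and let $G(t)=\mathbb P(\tau>t)$. We claim that
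$$
\int_0^\infty d\big(\phi(t)\,\|\,G(t)\big)\,dt\le\mathrm{TC}(X). \tag{8}
$$
Continue each $T_s$ by a fresh Poisson process of intensity $\lambda_s$ on $(T_s,\infty)$. Each resulting process is marginally Poisson with intensity $\lambda_s$. Their union $\Pi$ therefore has mean intensity one, and its first point is $\tau$.

If $X$ is drawn from the product of its marginals, the same construction gives a unit Poisson process. By data processing, the KL divergence of $\Pi$ from that process is at most $\mathrm{TC}(X)$.

Let $\mu_0,\mu_1$ be functions bounded away from zero and infinity, and equal to one outside a bounded interval. Consider a test process with intensity $\mu_0$ until its first point and $\mu_1$ afterwards. Its log-likelihood ratio against the unit Poisson process, evaluated at $\Pi$, is
$$
\log\mu_0(\tau)-\int_0^\tau(\mu_0-1)+\sum_{t\in\Pi\setminus\{\tau\}}\log\mu_1(t)-\int_\tau^\infty(\mu_1-1).
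$$
By Gibbs' inequality, its expectation is at most $\mathrm{TC}(X)$. The later points of $\Pi$ have mean intensity $1-\phi$, so this expectation equals
$$
\int\big[\phi\log\mu_0-G(\mu_0-1)\big]+\int\big[(1-\phi)\log\mu_1-(1-G)(\mu_1-1)\big].
$$
On $[0,n]$, choose $\mu_0=\phi/G$ and $\mu_1=(1-\phi)/(1-G)$, each clipped to $[1/n,n]$. Set them to one elsewhere. Both brackets are nonnegative and increase with $n$, and their sum tends to $d(\phi\|G)$. This proves (8).

**Step 2: optimization.** For $0<u<1$, maximize $-\beta\log x-d(x\|u)/x$ over $0<x\le1$. The derivative is
$$
\frac1{x^2}\Big(\log\frac{1-x}{1-u}-\beta x\Big).
$$
The bracket decreases in $x$. Hence the maximizer $x(u)$ is the inverse of the increasing bijection $u(x)=1-(1-x)e^{-\beta x}$ of $[0,1]$. Integration by parts gives
$$
\int_0^1-\log x(u)\,du=\int_0^1\frac{u(x)}x\,dx=\Phi(C_\beta). \tag{9}
$$
At the maximizer, $d(x\|u)/x=\log x-\log u+\beta(1-x)$. Thus
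$$
\int_0^1\frac{d(x(u)\|u)}{x(u)}\,du=1-\Phi(C_\beta)+\beta\int_0^1u(x)\,dx=C_\beta . \tag{10}
$$
Apply the pointwise maximum with $x=\phi(t)$ and $u=G(t)$, multiply by $\phi(t)$, and integrate. The variable $G(\tau)$ is uniform, and times with $\phi(t)=0$ contribute nonpositively to the left side below. We obtain
$$
\beta\int\eta(\phi)-\int d(\phi\|G)\le\beta\Phi(C_\beta)-C_\beta .
$$
Lemma A.1 and (8) now give $\kappa(w)\le\Phi(C_\beta)$.

**Step 3: sharpness.** Now let $G$ solve $G'=-x(G)$ with $G(0)=1$, and put $\phi=x(G)$. The function $x(u)$ is Lipschitz and lies between $u/(1+\beta)$ and $u$. So $G$ is a survival function with density $\phi$.

Draw a first point with density $\phi$, and follow it by a Poisson process of intensity $(1-\phi)/(1-G)=e^{\beta\phi}$. The resulting process has mean intensity one. By the chain rule and (10), its KL divergence from the unit Poisson process is $\int d(\phi\|G)=C_\beta$.

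Color the points independently and uniformly with $S$ colors, and let $X_s$ be the first point of color $s$. For a unit Poisson process these variables would be independent. Total correlation is the smallest KL divergence to a product law, so $\mathrm{TC}(X)\le C_\beta$.

Let $\phi_j$ be the density of the $j$th point, so that $\phi_1=\phi$ and $\sum_j\phi_j=1$. Then $X_s$ has density $g_S/S$, where
$$
g_S=\sum_{j\ge1}(1-1/S)^{j-1}\phi_j .
$$
Take logits $-cX_s$ and let $c\to\infty$. The first point receives all the weight, and $\bar w_s\to\phi(X_s)/g_S(X_s)$. Hence $K(X)\ge\int\phi\log(g_S/\phi)$.

We have $g_S\ge\phi$, and $g_S\uparrow1$ as $S\to\infty$. By (9), the lower bound tends to $\int\eta(\phi)=\Phi(C_\beta)$.

Finally, appending private noise changes neither $\mathrm{TC}(X)$ nor $\kappa(w)$. Theorem 4.1 therefore gives the statement about $\Delta$. $\square$

### B.5 Proof of Theorem 4.5

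**Lower bound.** Put $n=k+1$ and $t=n/(2\cosh\alpha)$. For $S>\max(k,2t)$, let the $X_s$ be independent Bernoulli variables with mean $p=t/S$, and let $N=\sum_sX_s$. With $\zeta=e^{i\vartheta}$, define
$$
g(j)=\frac1{2\pi}\int_0^{2\pi}\zeta^{j-n}\Big(\frac{1-p+p\zeta^{-1}}{1-p+p\zeta}\Big)^{S-k}d\vartheta .
$$
The integrand has modulus one and is conjugated by $\vartheta\mapsto-\vartheta$. So $g$ is real and $|g|\le1$.

Condition on any $k$ sources, whose sum is some $j\le k$. The conditional mean of $g(N)$ is the circular average of $\zeta^{j-n}(1-p+p\zeta^{-1})^{S-k}$. It is zero, since only negative powers of $\zeta$ occur.

Let $\varphi$ be the standard normal density, and give $Y$ the conditional density
$$
\varphi(y)\big(1+g(N)\operatorname{sign}y\big).
$$
Then $Y$ is standard normal and $k$-hidden. Put $\mu=\mathbb E[Y\mid N=0]=g(0)\sqrt{2/\pi}$.

Use the modules $\mathcal N(\mu(1-X_s),1)$ and logits $cX_s$. As $c\to\infty$, the forecast tends to $\mathcal N(\mu,1)$ if $N=0$, and to $\mathcal N(0,1)$ otherwise. Since $|\log(q/\varphi)|\le|Y|+1$, the gain tends to $(1-p)^Sg(0)^2/\pi$.

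As $S\to\infty$, Bessel's integral gives $g(0)\to(-1)^nJ_n(2t)$. Hence $\Delta_k^*\ge e^{-t}J_n(2t)^2/\pi$. Debye's formula [25] states that, for fixed $\alpha>0$,
$$
J_n(n\operatorname{sech}\alpha)\sim\frac{e^{n(\tanh\alpha-\alpha)}}{\sqrt{2\pi n\tanh\alpha}}\qquad(n\to\infty).
$$
Here $2n\tanh\alpha=t$, so
$$
e^{-t}J_n(2t)^2\sim\frac{\rho^n}{2\pi n\tanh\alpha}.
$$
This proves the lower bound for large $k$. A $k$-hidden target is also $k'$-hidden for $k'<k$, so the remaining cases follow by reducing $c_1$.

**Upper bound.** Theorems 4.1 and 4.3 cover $k\le4$. For $k\ge5$, let $m$ be the largest even integer at most $k-3$.

Let $Q$ be the law of $X$, and $P_y$ its conditional law given $Y=y$. For almost every $y$, these laws agree on every group of at most $m+3$ coordinates. Moreover,
$$
r_s(x_s,y)=q_s(y\mid x_s)/p_Y(y),\qquad\int r_s(x_s,y)\,P_Y(dy)\le1,\qquad\Delta(q)=\mathbb E\log R .
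$$
We bound $\mathbb E\log R$ for all nonnegative $r_s$ that satisfy this integral constraint.

We may assume that the $f_s$ and $r_s$ are bounded. To see this, truncate them and replace each $r_s$ by $(1-\varepsilon)r_s+\varepsilon$. The logarithm is then bounded below, so Fatou's lemma removes the truncation. The replacement lowers $\log R$ by at most $-\log(1-\varepsilon)$, which tends to zero with $\varepsilon$.

*Step 1: interpolation.* For $0<\theta<1$, put
$$
A=\sum_sa_s,\qquad H=\sum_sa_s(r_s-1),\qquad A_\theta=A+\theta H,\qquad D_\theta=\frac H{A_\theta}=\frac{R-1}{1+\theta(R-1)} .
$$
Thus $D_\theta$ is the derivative of $\log(1+\theta(R-1))$, and it decreases in $\theta$.

Fix $y$ and $\theta\le1/2$. Then $|D_\theta|\le1/\theta$, and
$$
D_\theta=R-1-\theta\big(1+\theta(R-1)\big)D_\theta^2\le R-1-\frac\theta2D_\theta^2 . \tag{11}
$$

*Step 2: comparison of $P_y$ and $Q$.* Let $t(u)=-\log\mathbb E_Qe^{-uA_\theta}$, and choose $u_0$ with $t(u_0)=m/2$. Write
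$$
D_\theta=\int_0^{u_0}He^{-uA_\theta}\,du+D_\theta e^{-u_0A_\theta}. \tag{12}
$$
The function $A_\theta$ is a sum of positive source-wise terms, so Lemma A.3 applies with $B=e^{-uA_\theta}$.

Put $z=(\mathbb E_QD_\theta^2)^{1/2}$. Up to an absolute constant, the means of the integral in (12) under $P_y$ and $Q$ differ by at most
$$
\int_0^{u_0}\epsilon(t(u))\,\mathbb E_Q\big[|D_\theta|A_\theta e^{-uA_\theta}\big]\,du\le z\Big(\int_0^{m/2}\epsilon(t)^2e^{-t}\,dt\Big)^{1/2}\le z\,m^{21/2}\rho^{m/2}.
$$
The first inequality is Cauchy–Schwarz for the probability measure $A_\theta e^{-uA_\theta}\,du\,dQ$. Under this measure, $X$ has law $Q$ and $t(u)$ is standard exponential.

For the last term of (12), apply Lemma A.3 to the constant function 1. Since $\alpha<1/4$,
$$
\mathbb E_{P_y}e^{-u_0A_\theta}+\mathbb E_Qe^{-u_0A_\theta}\lesssim e^{-m/2}+m^{10}e^{-\alpha m-m/4}\lesssim m^{10}\rho^m .
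$$
Combining these estimates with (11) gives, for an absolute constant $c$,
$$
\mathbb E_{P_y}D_\theta\le\mathbb E_Q[R-1]-\frac\theta2z^2+c\,z\,m^{21/2}\rho^{m/2}+\frac{c\,m^{10}\rho^m}\theta .
$$
Maximize the right side over $z$, and then integrate over $y$. By the constraint on the $r_s$, the first term integrates to at most zero. Hence
$$
\mathbb ED_\theta\lesssim m^{21}\rho^m/\theta\qquad(0<\theta\le1/2). \tag{13}
$$

*Step 3: small $\theta$.* Let $A'$ be an independent copy of $A$, with distribution function $F_A$. Independence of the sources gives
$$
\bar w_s(x_s)\ge\mathbb E\frac{a_s(x_s)}{A(x)+A'}\ge\frac12w_s(x)F_A(A(x)).
$$
Therefore $R\le2F_A(A)^{-1}\sum_s\bar w_sr_s$. The sum has mean at most one. Also $\mathbb P(F_A(A)\le x)\le x$, so $\mathbb EF_A(A)^{-1/2}\le2$. Hölder's inequality gives $\mathbb ER^{1/3}\le(2\sqrt2)^{2/3}=2$.

Since $\log(1+x)\le3x^{1/3}$ for $x\ge0$, every $\theta_0\in(0,1)$ satisfies
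$$
\mathbb E\log\big(1+\theta_0(R-1)\big)\le6\theta_0^{1/3}. \tag{14}
$$

*Step 4: integration.* Choose $\theta_0=\rho^{3m}<1/2$. Monotonicity of $D_\theta$ gives
$$
\log R\le\log\big(1+\theta_0(R-1)\big)+\int_{\theta_0}^{1/2}D_\theta\,d\theta+\frac12D_{1/2}.
$$
By (13) and (14),
$$
\mathbb E\log R\lesssim\rho^m+m^{21}\rho^m\big(1+\log(1/\theta_0)\big)\lesssim m^{22}\rho^m .
$$
Since $k-4\le m\le k$, the theorem follows. $\square$
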